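# The Worst-Case Gain of Coding over Scheduling under Hard Deadline Constraints for On-Off Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends equal-length unicast packets with hard deadlines to $N$ users over on-off channels, and learns every channel state at the start of each slot. Time sharing is optimal in this setting if there are no deadlines, if deadlines last one slot, or if future states are known. We show that it can otherwise be far from optimal. Define the coding gain as the factor by which a scheduler's rate must be raised to deliver every packet that a code delivers. In the worst case over channel laws, which may be correlated and time-varying, the gain is $\Theta(N^{1/3})$ for frame-synchronized traffic and $\Theta(N^{1/2})$ when each user has at most one packet per deadline window. For general traffic it lies between $N/(2+\log_2N)^2$ and $N$. The lower bounds use only XOR codes, and the upper bounds hold for all zero-error codes, linear or not. On the worst-case instances, for fixed packet and slot lengths, delivering all packets by scheduling costs a factor more average power that is exponential in these lower bounds. The order $N^{1/2}$ persists for channels that are independent across users and slots with time-varying on-probabilities. With time-invariant on-probabilities, coding can still strictly beat every scheduler for three users.

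## I. Introduction

Real-time (RT) traffic is useful only if it arrives on time. Since the work of Hou, Borkar and Kumar [3], downlinks carrying such traffic have mostly been designed by deciding whom to serve in each slot. This approach has been extended to fading channels and rate adaptation [4], and to general Markov traffic and fading [5]. Ewaisha and Tepedelenlioğlu [1], [2] added power control and non-real-time (NRT) users. In [1] the channels are on-off, the base station (BS) sees their current states, and each RT packet expires after one slot. Their algorithm approaches the optimum among time-sharing policies. It is natural to ask whether the restriction to time sharing costs anything, particularly once deadlines are longer.

Network coding is known to help in two other situations. One is multicast with deadlines [11]. The other is unicast in which the BS learns of erasures only after transmitting, so that packets are overheard by the wrong users [8], [9], [10]. Neither applies when the traffic is unicast and the current states are known. Indeed, without deadlines the scheduling region of [6] meets the cut-set bound. With deadlines, the closest work is that of Ovaisi et al. [7], who show that scheduling meets the cut-set bound when the erasure pattern is known in advance. We are not aware of an earlier result that settles the intermediate case, in which the present is known and the future is not.

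In this paper we show that coding helps in this case, and we determine how much. Our contributions are as follows.

- We find the worst-case coding gain up to constant factors for frame-synchronized traffic ($N^{1/3}$) and for traffic with one packet per user per deadline window ($N^{1/2}$). For general traffic we find it up to a factor $O(\log^2N)$, and it is nearly $N$. The worst case is over arbitrary channel laws.
- We show that on the worst-case instances, at delivery ratio one, every joint power control and scheduling policy spends exponentially more average power than an XOR code.
- We identify the limits of the effect. It vanishes for the one-slot deadlines of [1]. If a fraction $\epsilon$ of the packets may be lost, the largest gain is $\Theta(1/\epsilon)$. We also give three results for independent channels.

Several ingredients come from other problems. Serving many users with one XOR, and bounding information along an acyclic order, are from index coding [12]. Storing data at receivers before their needs are known is the idea of coded caching [13]. Hiding a critical user among symmetric ones is the standard lower-bound device of online matching [14]. Our recursive construction is reminiscent of amplification in cup games [15], and our conditioning on random subsets is in the spirit of correlation rounding [16].

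Section II gives the model, and Section III states the problem and the main theorem. Section IV presents the codes, and Section V proves the upper bounds. Section VI treats independent channels, and Section VII concludes.

## II. System Model

There are $N$ users and slots $k=1,\dots,K$, each of duration $T$. User $i$ is *on* in slot $k$ if $\gamma_i(k)=1$, and *off* if $\gamma_i(k)=0$.

### A. Packet Arrival Model

Packet $j$ has an owner $o(j)$, an arrival slot $a_j$, a deadline $d_j\ge a_j$, and a payload $W_j\in\{0,1\}^L$. Packets are numbered in order of arrival, with ties broken arbitrarily. Packet $j$ is *eligible* in the slots

$$\mathcal E_j=\{k:\ a_j\le k\le d_j,\ \gamma_{o(j)}(k)=1\}.$$

The *environment* $\omega(k)$ consists of the channel states in slot $k$, the owners and deadlines of that slot's arrivals, and any random bits used by the BS. Its law is arbitrary and is known to the BS. The payloads are uniform, and independent of one another and of the environment. A decision in slot $k$ is *causal* if it depends only on $\omega(1),\dots,\omega(k)$.

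We consider three classes of traffic.

- *Synchronized.* Time is divided into frames of equal length. Each user gets at most one packet per frame, at its start, and the packet expires within the frame.
- *Sporadic.* For some $D$, every packet has $d_j<a_j+D$, and the arrivals of each user are at least $D$ slots apart.
- *General.* There is no restriction.

### B. Service Model

As in [1], the BS communicates reliably with users that are on, at rate $\log_2(1+P)$ under power $P$. By concavity, the least average power that carries $x$ bits in a slot is

$$\phi(x)=2^{x/T}-1 .$$

Control information is free, so receivers know how each transmission was formed.

**Definition 1.** A *scheduler* causally assigns $b_j(k)\ge0$ bits to each packet $j$ that is eligible in slot $k$. It delivers $j$ if $\sum_kb_j(k)\ge L$. Its load is $B(k)=\sum_jb_j(k)$.

Schedulers may split packets over slots and may randomize. They include the policies of [1].

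**Definition 2.** A *code* causally chooses a bounded integer load $C(k)$ and a map from the payloads that have arrived to a string $Z(k)\in\{0,1\}^{C(k)}$. Every user that is on receives $Z(k)$. The code delivers $j$, on a given path of the environment, if $W_j$ is a function of what $o(j)$ has received by the end of slot $d_j$.

## III. Problem Formulation

**Definition 3.** The *coding gain* of a traffic class is the infimum of the numbers $c$ with the following property. For every environment with $N$ users and traffic in the class, and for every code, there is a scheduler that almost surely has $B(k)\le cC(k)$ in all slots and delivers every packet that the code delivers.

Thus the gain is the bandwidth expansion, at the same power spectral density, that scheduling needs in order to replace coding.

**Theorem 1.** For $N\ge3$, the coding gains of the three classes satisfy

$$\tfrac13\lfloor N^{1/3}\rfloor\le G_{\rm sync}\le15N^{1/3},$$

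$$\tfrac12\lfloor N^{1/2}\rfloor\le G_{\rm spor}\le8N^{1/2},$$

$$\frac{N}{(2+\log_2N)^2}\le G_{\rm gen}\le N .$$

The last line says that one coded channel can be worth almost as much as $N$ dedicated ones. Theorem 1 follows from Theorems 2–5.

All information quantities below are computed with the path of the environment fixed, so that only the payloads are random. A quantity that involves only the signals and packets of slots $1,\dots,k$ can therefore be evaluated causally in slot $k$. For a set $O$ of slots, write $Z_O=(Z(k))_{k\in O}$ and $C(O)=\sum_{k\in O}C(k)$. Write $W_{<j}$ for the payloads of the packets numbered before $j$.

**Lemma 1.** If a code delivers $j$, then $I(W_j;Z_{\mathcal E_j}\mid W_{<j})=L$. For every set $O$ of slots,

$$\sum_jI(W_j;Z_O\mid W_{<j})\le C(O).\tag{1}$$

*Proof.* Signals sent before slot $a_j$ are functions of $W_{<j}$, which gives the first claim. By the chain rule, the sum in (1) is at most $H(Z_O)\le C(O)$. ∎

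Lemma 1 gives the two cases in which deadlines create no gain. The second is essentially the cut-set result of [7].

**Proposition 1.** If $d_j=a_j$ for all $j$, or if the scheduler knows the whole path in advance, then some scheduler with $B(k)\le C(k)$ delivers every packet that a given code delivers.

*Proof.* For any set $\mathcal M$ of packets delivered by the code, Lemma 1 gives $|\mathcal M|L\le C(\bigcup_{j\in\mathcal M}\mathcal E_j)$. By the max-flow min-cut theorem, the loads $C(k)$ can be divided so that each such packet gets $L$ bits in its eligible slots. With one-slot deadlines, the division in slot $k$ is causal. ∎

## IV. Proposed Codes

In the constructions below, users that are not mentioned are off, and all packets expire at the end of the last slot.

### A. Motivation of the Proposed Codes

Consider three users and five slots. Users 1 and 2 each get a packet in slot 1, and user 3 gets one in slot 3.

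| Slot | Users that are on | Code sends |
|---|---|---|
| 1 | 3 | $W_1$ |
| 2 | 3 | $W_2$ |
| 3 | 1 and 2 | $W_3$ |
| 4 | $i$, uniform in $\{1,2\}$ | $W_i$ |
| 5 | 3 and $i'=3-i$ | $W_{i'}\oplus W_3$ |

The code delivers everything with load $L$. A scheduler with peak load $B$ gives one of users 1 and 2 at most $B/2$ bits in slot 3. With probability $1/2$ that user is $i'$, and delivering everything then requires $B\ge2L-B/2$. Hence $B\ge4L/3$.

The code's advantage is that it decides who benefits from slot 3 only after seeing slot 4. The next lemma measures what a scheduler loses by having to decide at once.

**Lemma 2.** Let $S$ be a set of packets determined by the environment. Suppose that there are constants $\pi_k$ with

$$\Pr\{j\in S\mid\omega(1),\dots,\omega(k)\}\le\pi_k$$

whenever $j$ is eligible in slot $k$. If a scheduler fails to deliver $\Lambda$ packets, then

$$L\,(\mathbb E|S|-\mathbb E\Lambda)\le\sum_k\pi_k\,\mathbb EB(k).\tag{2}$$

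*Proof.* The packets of $S$ receive at least $L(|S|-\Lambda)$ bits in total. By causality, $\mathbb E[b_j(k)\mathbf 1\{j\in S\}]\le\pi_k\mathbb Eb_j(k)$. Sum over $j$ and $k$. ∎

**Theorem 2.** Let $N\ge3$, fix a traffic class, and let $g$ be its lower bound in Theorem 1. There are an environment in that class and an XOR code with $C(k)\le L$ that always delivers every packet, such that every scheduler that almost surely delivers every packet has

$$\max_k\mathbb EB(k)\ge gL,\qquad \frac1K\sum_k\mathbb E\phi(B(k))\ge\frac{\phi(gL)}K.\tag{3}$$

Here $K=O(N)$ for synchronized and sporadic traffic, and $K\le(N+2)N^{\log_2N}$ for general traffic.

The second inequality follows from the first by Jensen's inequality. We prove the first for each class in turn. Unused users get no packets.

### B. Sporadic Traffic

Let $m=\lfloor N^{1/2}\rfloor$. Form groups $\mathcal A_1,\dots,\mathcal A_m$ of $m$ users. Each user gets one packet, which we identify with its owner.

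**Algorithm 1** (environment and code).

1. For $r=1,\dots,m$: the packets of $\mathcal A_r$ arrive. For $m$ slots, the users of $\bigcup_{l>r}\mathcal A_l$ are on, and the BS sends the payloads of $\mathcal A_r$.
2. For $r=m,\dots,1$:
   - (a) For one slot, $\mathcal A_r$ is on, and the BS sends $\bigoplus_{l>r}W_{u_l}$.
   - (b) A user $u_r$ is drawn uniformly from $\mathcal A_r$. For $m-1$ slots, $\mathcal A_r\setminus\{u_r\}$ is on, and the BS sends the payloads of these users.
3. For one slot, $u_1,\dots,u_m$ are on, and the BS sends $\bigoplus_lW_{u_l}$.

User $u_r$ learns $W_{u_l}$ for all $l<r$ in step 1, and the XOR of those with $l>r$ in step 2(a). It therefore decodes in step 3. All other users decode in step 2(b).

Apply Lemma 2 with $S=\{u_1,\dots,u_m\}$. No packet is eligible in step 1, and no packet that is eligible in step 2(b) belongs to $S$. We may take $\pi_k=1/m$ in the $m$ slots of step 2(a), $\pi_k=1$ in step 3, and $\pi_k=0$ elsewhere. Thus $\sum_k\pi_k=2$, and (2) gives $\max_k\mathbb EB(k)\ge mL/2$. The length is $K=2m^2+1$.

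### C. Synchronized Traffic

When all packets arrive in slot 1, the scheduler can also use step 1, so a second layer of hiding is needed. Let $m=\lfloor N^{1/3}\rfloor$, and form groups $\mathcal H_1,\dots,\mathcal H_m$ of $m^2$ users, each with one packet. Replace step 1 by the following.

For $r=1,\dots,m$, draw a uniform $m$-element subset $\mathcal A_r\subseteq\mathcal H_r$. For $m^2-m$ slots, $\mathcal H_r\setminus\mathcal A_r$ is on, and the BS sends the payloads of these users. Then, for $m$ slots, $\bigcup_{l>r}\mathcal H_l$ is on, and the BS sends the payloads of $\mathcal A_r$.

Steps 2 and 3 are unchanged, and every user again decodes. In the $m^2$ slots that carry the payloads of the sets $\mathcal A_r$, an eligible packet lies in $S$ with conditional probability $1/m^2$. In the other new slots this probability is zero. Hence $\sum_k\pi_k=3$ and $\max_k\mathbb EB(k)\ge mL/3$. The length is $K=m^3+m^2+1$.

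### D. General Traffic

With general traffic, a user whose packet has been delivered can be used again. Call a packet *pending* from its arrival until the construction below *releases* it. Call a user *free* if it owns no pending packet.

For a set $S$ of packets, let $\sigma(S)=\bigoplus_{j\in S}W_j$. A *bundle* is a set $S$ of pending packets with distinct owners such that the owner of each $j\in S$ knows $\sigma(S\setminus\{j\})$. To release a bundle, we use one slot in which its owners are on and the BS sends $\sigma(S)$. This delivers the whole bundle.

Let $h\ge1$ be the largest integer with $h2^h+1\le N$, and put $m_\ell=2^{h-\ell}$.

**Algorithm 2** (environment and code).

*Build$(0)$.* Take the first free user $i$. For $N$ slots only $i$ is on, and the BS sends all pending payloads. In one further slot, with all users off, a packet arrives for $i$. Return this packet.

*Build$(\ell+1)$, for $0\le\ell<h$.*

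1. Call Build$(\ell)$ $m_\ell$ times, obtaining the *candidates* $S_1,\dots,S_{m_\ell}$.
2. Call Build$(\ell)$ once more, obtaining $S'$.
3. In one *merge slot*, the owners of all the candidates are on, and the BS sends $\sigma(S')$.
4. Draw $J$ uniformly from $\{1,\dots,m_\ell\}$, and release every candidate except $S_J$.
5. Return $S_J\cup S'$.

The environment calls Build$(h)$ and releases the resulting set $S$ in a final slot.

*Correctness.* We show by induction that Build$(\ell)$ returns a bundle of size $2^\ell$ and releases all its other packets. The packets of $S_J$ were pending when those of $S'$ arrived, so each owner in $S'$ has received all their payloads. Each owner in $S_J$ receives $\sigma(S')$ in the merge slot. Hence $S_J\cup S'$ is a bundle.

Let $n_\ell$ be the largest number of packets of one call to Build$(\ell)$ that are pending at the same time. Then $n_0=1$ and $n_{\ell+1}\le m_\ell2^\ell+n_\ell=2^h+n_\ell$. Thus $n_h\le N$, and a free user exists whenever one is needed.

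The duration $F_\ell$ of a call is deterministic, with $F_0=N+1$ and $F_{\ell+1}+1=(m_\ell+1)(F_\ell+1)$. Therefore $K=F_h+1\le(N+2)N^h$, and $h\le\log_2N$.

*The scheduler's load.* The tree of calls is deterministic. Say that a call $v$ is *kept* if the bundle it returns is contained in $S$, and let $p_v$ be the probability of this event. The event depends only on the draws $J$ of the strict ancestors of $v$, which are made after $v$ ends. It is therefore independent of everything observed up to the end of $v$. Exactly $2^{h-\ell}$ calls of level $\ell$ are kept, so their probabilities $p_v$ sum to $2^{h-\ell}$.

In the merge slot of a call $v$ of level $\ell+1$, an eligible packet either has already been released, or lies in a candidate. In the latter case it belongs to $S$ with conditional probability $p_v/m_\ell$. Apart from merge slots and the final slot, no eligible packet can belong to $S$. Hence we may take

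$$\sum_k\pi_k=1+\sum_{\ell=0}^{h-1}\frac{2^{h-\ell-1}}{m_\ell}=1+\frac h2 .$$

Since $|S|=2^h$, inequality (2) gives $\max_k\mathbb EB(k)\ge2^{h+1}L/(h+2)$. By the choice of $h$, we have $N\le(h+1)2^{h+1}$. So

$$\frac{2^{h+1}}{h+2}\ge\frac N{(h+1)(h+2)}\ge\frac N{(2+\log_2N)^2}.$$

This completes the proof of Theorem 2. ∎

The code's power never exceeds $\phi(L)$, and $\phi(gL)/\phi(L)\ge2^{(g-1)L/T}$ for $g\ge1$. In all three classes, $\log K=o(g)$ as $N\to\infty$. For fixed $L/T$, scheduling therefore uses $2^{\Omega(g)}$ times the average power of coding.

The same holds for long-run averages, as used in [1]. Repeat the environment in independent periods, and average (2) over the periods. If the expected fraction of lost packets tends to zero, the term $\mathbb E\Lambda$ vanishes. Jensen's inequality then gives a long-run average power of at least $\phi(gL)/K$.

## V. Optimality of the Proposed Codes

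We now turn an arbitrary code into a scheduler. The scheduler tracks how much the code's signals reveal about each packet, and gives extra service to the few packets about which they reveal much. The guarantees of Theorems 3–5 hold on every path. We make no claim about the computational cost of these schedulers.

### A. General Traffic

**Theorem 3.** For every code, some scheduler with $B(k)\le NC(k)$ delivers every packet that the code delivers.

*Proof.* Let $Y_i(k)$ be everything that user $i$ has received through slot $k$. For eligible $j$, set

$$b_j(k)=I\big(W_j;Z(k)\mid Y_{o(j)}(k-1),W_{<j}\big).$$

By the chain rule over packets, the packets of each user get at most $C(k)$ bits in total. The same expression vanishes for $k<a_j$. So the chain rule over slots gives $\sum_kb_j(k)=I(W_j;Y_{o(j)}(d_j)\mid W_{<j})$, which equals $L$ if the code delivers $j$. ∎

### B. Sporadic Traffic

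The remaining schedulers use the following step. To *fill* a set of packets in slot $k$, distribute up to $cC(k)$ bits among its eligible unfinished packets, in any order, never giving a packet more than it still needs. The slot is *busy* for this step if some eligible packet of the set remains unfinished. A busy slot uses its entire budget. Hence, if the set contains at most $n$ packets over its whole history, the set $O$ of busy slots satisfies

$$C(O)\le nL/c.\tag{4}$$

**Theorem 4.** Suppose that $d_j<a_j+D$ for all $j$, and that at most $n$ packets arrive in any $D$ consecutive slots. For every code, some scheduler with $B(k)\le8\sqrt n\,C(k)$ delivers every packet that the code delivers.

Sporadic traffic satisfies these conditions with $n=N$.

*Proof.* Divide time into intervals of $D$ slots, and let a *batch* be the packets that arrive in one interval. At most two batches have eligible packets in any slot. It therefore suffices to serve each batch with load $4\sqrt n\,C(k)$.

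Put $c=2\sqrt n$ and start with $O=\emptyset$. In each slot $k$:

1. Fill the batch. If the slot is busy, add it to $O$.
2. Mark each arrived packet $j$ of the batch with $I(W_j;Z_O\mid W_{<j})>L/2$.
3. Give $2C(k)$ bits to each marked eligible packet.

By (1) and (4), at most $2n/c=\sqrt n$ packets are ever marked. The load is thus at most $4\sqrt n\,C(k)$.

Suppose that the code delivers $j$ and the scheduler does not. Then every slot of $\mathcal E_j$ is busy. By Lemma 1, $j$ is marked in some slot $\tau\le\max\mathcal E_j$. The slots of $\mathcal E_j$ before $\tau$ carry at most $L/2$ bits about $W_j$ given $W_{<j}$, since otherwise $j$ would have been marked earlier. All the slots of $\mathcal E_j$ together carry $L$ bits, so $C(\mathcal E_j\cap[\tau,K])\ge L/2$. Step 3 then gives $j$ at least $L$ bits, a contradiction. ∎

### C. Synchronized Traffic

To reach $N^{1/3}$, we apply the filling step a second time, to the marked packets. This requires a marking rule that does not depend on the order of the packets.

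Fix a frame, and condition every information quantity in this subsection on the payloads of earlier frames. The signals of earlier frames are then constants, so $I(W_j;Z_{\mathcal E_j})=L$ for each packet $j$ of the frame that the code delivers. Since payloads are independent, any random variable $Y$ satisfies

$$I(W_j;Y\mid W_A)\le I(W_j;Y\mid W_{A'})\qquad\text{for }A\subseteq A',\ j\notin A'.\tag{5}$$

Let $R$ contain each packet of the frame independently with probability $1/2$, and define

$$\psi_j(O)=\mathbb E_R\,I(W_j;Z_O\mid W_{R\setminus\{j\}}).$$

By (5), $\psi_j(O)\ge I(W_j;Z_O)$.

**Lemma 3.** For every set $O$ of slots, $\sum_j\psi_j(O)\le2C(O)$. Moreover, for distinct packets $j_1,\dots,j_s$, nested sets of slots $O_1\subseteq\dots\subseteq O_s$, and any set $U$ of slots,

$$\sum_{r=1}^s\Big[I(W_{j_r};Z_{O_r},Z_U)-\psi_{j_r}(O_r)\Big]\le2C(U).\tag{6}$$

*Proof.* For fixed $R$, inequality (5) and the chain rule give $\sum_{j\notin R}I(W_j;Z_O\mid W_R)\le C(O)$. The event $j\notin R$ has probability $1/2$ and is independent of $R\setminus\{j\}$. Averaging over $R$ proves the first claim.

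For the second claim, put $O_{s+1}=O_s$ and $R_r=R\cap\{j_1,\dots,j_{r-1}\}$, and define

$$\delta_r=I(W_{j_r};Z_U\mid Z_{O_r},W_{R_r}),\qquad\Phi_r=H(Z_U\mid Z_{O_r},W_{R_r}).$$

Using (5), the chain rule, and (5) again,

$$I(W_{j_r};Z_{O_r},Z_U)\le I(W_{j_r};Z_{O_r}\mid W_{R_r})+\delta_r\le I(W_{j_r};Z_{O_r}\mid W_{R\setminus\{j_r\}})+\delta_r .$$

So the $r$th term of (6) is at most $\mathbb E_R\delta_r$. Because the sets $O_r$ are nested,

$$\Phi_{r+1}\le\Phi_r-\mathbf 1\{j_r\in R\}\,\delta_r .$$

The event $j_r\in R$ is independent of $\delta_r$. Summing over $r$ and averaging gives $\frac12\sum_r\mathbb E_R\delta_r\le\Phi_1\le C(U)$. ∎

Lemma 3 says that a few additional slots can reveal much about only a few packets, even when each packet is paired with a different portion of the past.

**Theorem 5.** For synchronized traffic and every code, some scheduler with $B(k)\le15N^{1/3}C(k)$ delivers every packet that the code delivers.

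*Proof.* Put $c=5N^{1/3}$. Start each frame with $O=U=\emptyset$. In each slot $k$:

1. Fill the packets of the frame. If the slot is busy, add it to $O$.
2. Mark each unmarked packet $j$ with $\psi_j(O)>L/3$, and store $O_j=O\setminus\{k\}$.
3. Fill the marked packets. If the slot is busy for this step, add it to $U$.
4. Declare *urgent* each marked packet $j$ with $I(W_j;Z_{O_j},Z_U)>2L/3$.
5. Give $3C(k)$ bits to each urgent eligible packet.

By (4), $C(O)\le NL/c$. By the first claim of Lemma 3, at most $6N/c$ packets are marked. Applying (4) again gives $C(U)\le6NL/c^2$.

The sets $O_j$ are nested. Also $\psi_j(O_j)\le L/3$, because $j$ was not marked earlier. With the final set $U$, each urgent packet therefore contributes more than $L/3$ to (6). So at most $36N/c^2$ packets become urgent, and

$$B(k)\le\big(2c+108N/c^2\big)C(k)\le15N^{1/3}C(k).$$

Suppose that the code delivers $j$ and the scheduler does not. Every slot of $\mathcal E_j$ enters $O$, so $j$ is marked in some slot $\tau\le\max\mathcal E_j$. The slots of $\mathcal E_j$ before $\tau$ lie in $O_j$, and all the others enter $U$. Hence $j$ becomes urgent in some slot $\tau'$ with $\tau\le\tau'\le\max\mathcal E_j$.

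The slots of $\mathcal E_j$ before $\tau'$ carry at most $2L/3$ bits about $W_j$. If $\tau'=\tau$, this follows from $\psi_j(O_j)\le L/3$. Otherwise it holds because $j$ was not urgent in slot $\tau'-1$. Thus $C(\mathcal E_j\cap[\tau',K])\ge L/3$, and step 5 delivers $j$, a contradiction. ∎

### D. NRT Users and Packet Losses

The upper bounds extend to systems that also serve NRT users whose data are all available from the start. Include these data in the conditioning of every information quantity above, and the proofs are unchanged.

Suppose that the code conveys $x_i$ bits in expectation to NRT user $i$. For every set $A$ of NRT users, the cut-set bound gives

$$\sum_{i\in A}x_i\le\sum_k\mathbb E\big[C(k)\mathbf 1\{\text{some user of }A\text{ is on in slot }k\}\big].$$

By the max-flow min-cut theorem, the values $x_i$ are attained by dividing a further $C(k)$ bits in proportions that depend only on $k$ and the set of users that are on. Matching the expected NRT throughputs thus adds at most one to each factor.

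Large gains require a stringent delivery requirement, as the next result shows.

**Proposition 2.** Let $0<\epsilon\le1/2$.

(a) For every environment and code, some scheduler with $B(k)\le C(k)/\epsilon$ misses at most $\epsilon n$ of the packets that the code delivers, where $n$ is the total number of arrivals.

(b) In Algorithm 1 with $m=\lfloor1/(2\epsilon)\rfloor$, a scheduler that loses at most a fraction $\epsilon$ of the packets in expectation has $\max_k\mathbb EB(k)\ge mL/4$.

*Proof.* For (a), fill all packets with $c=1/\epsilon$. Every missed packet $j$ has $\mathcal E_j\subseteq O$, so it contributes $L$ to (1). Now apply (4). For (b), use (2) with $\mathbb E\Lambda\le\epsilon m^2\le m/2$ and $\sum_k\pi_k=2$. ∎

## VI. Results for Independent Channels

The environments of Section IV correlate the users' channels. We now assume, as in [1], that the states $\gamma_i(k)$ are independent across users and slots. We first let the on-probabilities vary with time.

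**Theorem 6.** Let $m=\lfloor N^{1/2}\rfloor\ge2$. There is an environment with deterministic sporadic arrivals and independent channel states, with time-varying on-probabilities, in which the following holds for some code with $C(k)\le L$. Every scheduler that delivers as many packets as the code in expectation has $\max_k\mathbb EB(k)\ge0.3\,mL$.

*Proof.* In Algorithm 1, replace step 2(b) by one private slot for each user of $\mathcal A_r$. In its private slot, the user is on with probability $1-1/m$, independently of everything else, and all other users are off. In step 3, let all users be on.

Call a user *unlucky* if it is off in its private slot. The code serves the other users in their private slots. It takes $u_r$ to be the first unlucky user of $\mathcal A_r$, and omits that term from the XORs if there is none. In each group it loses only the unlucky users after the first, whose expected number is $(1-1/m)^m\le1/e$.

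Let $S$ be the set of all unlucky users. Then $\mathbb E|S|=m$, and we may again take $\sum_k\pi_k=2$. With $\mathbb E\Lambda\le m/e$, inequality (2) gives $\max_k\mathbb EB(k)\ge(1-1/e)mL/2$. ∎

Scheduling is not optimal even when the on-probabilities are constant in time.

**Theorem 7.** There is a three-user system with deterministic arrivals and independent channels with constant on-probabilities in which the following holds for some code with $C(k)\le L$. No scheduler with $B(k)\le L$ delivers to every user as many packets as the code in expectation.

*Proof.* Let $K=M+2$ with $M$ large, and let the on-probabilities be $1/2$, $1/2$ and $1-1/M$. Users 1 and 2 each get one packet in slot 1. User 3 gets one packet in each slot $k\ge3$. All packets expire in slot $K$. Call a slot $k\ge3$ *open* if user 3 is off in it.

Our code will deliver one packet to user 3 in every slot $k\ge3$ that is not open. To match this, a scheduler must almost surely give all those slots entirely to user 3. Users 1 and 2 can then use only slots 1 and 2 and the open slots.

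Consider the first such usable slot in which user 1 or 2 is on. After it, at least one of their two packets is unfinished. That packet can be delivered only if its owner is on in a later usable slot, and this has the same conditional probability for either owner. So the *greedy* rule is optimal among these schedulers. In each usable slot it serves an undelivered user that is on, preferring user 1. In each remaining slot it sends the newest packet of user 3.

Call the last $\lceil\sqrt M\rceil$ slots the *tail*. The code follows the greedy rule, with two changes. First, if only user 3 is on in slot $k\in\{1,2\}$, it sends $W_k$. Second, suppose that this happened in both slots, and that the first open slot with user 1 or 2 on precedes the tail and has both of them on. The code then proceeds as follows.

- In that open slot, it sends the payload $V$ of user 3's newest packet.
- In the next open slot before the tail with user 1 or 2 on, if there is one, it serves one of these users that is on.
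- In the first tail slot with all three users on, it sends $V\oplus W_i$ for an undelivered user $i\in\{1,2\}$. User $i$ decodes $W_i$, and user 3 decodes $V$.

With probability $1-o(1)$ as $M\to\infty$, the tail contains no open slot and contains a slot with all users on. On this event the code delivers at least as many packets to users 1 and 2 as the greedy rule.

It delivers one more if, in addition, only user 3 is on in slots 1 and 2 and there are exactly two open slots, the first with users 1 and 2 on and the second with only user 1 on. The probability of this tends to $\frac1{16}\cdot\frac1{2e}\cdot\frac1{16}>0$. On the exceptional event the code loses at most two packets. It is therefore strictly better for large $M$. ∎

In contrast, the power penalty cannot grow with $N$ when the channels are identically distributed and the traffic is sporadic.

**Theorem 8.** Let the traffic be sporadic, and let the states $\gamma_i(k)$ be i.i.d. Bernoulli$(p)$ and independent of the traffic. Put $P=\phi(L)$. For every code with $C(k)\le L$, some scheduler delivers every packet that the code delivers and has $\mathbb E\phi(B(k))\le(1+P)e^P-1$ for all $k$.

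*Proof.* In slot $s$, give packet $j$ the credit $I(W_j;Z(s)\mid Z(1),\dots,Z(s-1),W_{<j})$. Credits total at most $L$ per slot and at most $L$ per packet. Whenever a packet is eligible, assign it all its unused credit as bits. If the code delivers $j$, then by Lemma 1 its credits total $L$ by slot $\max\mathcal E_j$, so the scheduler delivers it too.

Fix $k$. Each user $i$ has at most one packet with $a_j\le k\le d_j$. For $s<k$, let $q_i(s)\in[0,L]$ be the unused credit of that packet at the end of slot $s$, taken as zero if it has not arrived. Then

$$q_i(s)\le(1-\gamma_i(s))\,q_i(s-1)+y_i(s),$$

where the new credits $y_i(s)\ge0$ sum to at most $L$. Put $\beta_s=p(1-p)^{k-1-s}P/L$ and $\Pi_s=\prod_i(1+\beta_sq_i(s))$. We have

$$\Pi_s\le e^{\beta_sL}\prod_i\big(1+\beta_s(1-\gamma_i(s))q_i(s-1)\big).$$

By independence, $\mathbb E\Pi_s\le e^{\beta_sL}\,\mathbb E\Pi_{s-1}$. Since $\Pi_0=1$ and $\sum_{s<k}\beta_sL\le P$, it follows that $\mathbb E\Pi_{k-1}\le e^P$.

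Finally, $B(k)\le L+\sum_i\gamma_i(k)q_i(k-1)$, and convexity gives $2^{q/T}\le1+Pq/L$ for $q\in[0,L]$. Hence $\mathbb E2^{B(k)/T}\le(1+P)\,\mathbb E\Pi_{k-1}\le(1+P)e^P$. ∎

## VII. Conclusions

Perfect knowledge of the current on-off states does not make scheduling optimal under multi-slot deadlines. By sending packets to users other than their owners, a code can postpone the decision of whom a slot serves. Over arbitrary channel laws, this is worth a rate factor of $\Theta(N^{1/3})$ for synchronized traffic, $\Theta(N^{1/2})$ for sporadic traffic, and $N$ up to a factor $O(\log^2N)$ for general traffic. The large gains proved here need delivery ratios close to one and channel statistics that vary over time. Two questions remain open: the exact logarithmic factor for general traffic, and the size of the gain for independent channels with constant on-probabilities.
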